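# The Exact Order of the Minimizing Movement Scheme in Positively Curved Polyhedral Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a lower curvature bound, the Minimizing Movement scheme with step $\tau$ approximates a gradient flow to within $C\tau^{1/2}$ times the initial slope. We find the best exponent in this estimate, for continuous real-valued $\lambda$-convex functionals with $\lambda<0$, on every compact polyhedral space of dimension $n\ge2$ with nonnegative curvature and no boundary. It equals $1$, $2/3$ or $1/2$, and depends only on $n$ and on the largest singular cone angle. The value $2/3$ occurs exactly when $n=3$ and that angle lies in $(\pi,4\pi/3]$. The exponent $1/2$ is also optimal for convex functionals on a smooth noncompact three-manifold. The lower bounds are worst-case bounds: the functional depends on $\tau$.

---

Throughout, $(X,d)$ is a complete, locally compact geodesic space which is *positively curved* (PC): for each $q$, the function $\frac12d^2(\cdot,q)$ has second derivative at most $1$ along unit speed geodesics. We take from [10] the notions of $\lambda$-convexity and of slope $|\partial\phi|$. A continuous $\lambda$-convex $\phi:X\to\mathbb R$ generates a gradient flow $u_t=S_tu_0$ [6, Theorem 3.15], characterized by

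$$\frac{d}{dt}\frac12d^2(u_t,q)+\frac\lambda2d^2(u_t,q)\le\phi(q)-\phi(u_t)\qquad\text{for a.e. }t>0\text{ and all }q\in X.\tag{1}$$

**Definition 1 (Uniform error)** *A discrete solution with step $\tau$ is a sequence satisfying*

$$U_0=u_0,\qquad U_k\in\operatorname{argmin}\Big(\phi+\frac1{2\tau}d^2(U_{k-1},\cdot)\Big).\tag{2}$$

*Given $X$, $\lambda$ and $T$, let $\mathcal E(\tau)$ be the least constant such that*

$$\sup_{0\le t\le T}d(u_t,U_{\lceil t/\tau\rceil})\le\mathcal E(\tau)\,|\partial\phi|(u_0)$$

*for all continuous $\lambda$-convex $\phi:X\to\mathbb R$, all $u_0$ of finite slope, and all discrete solutions.*

The scheme has order $1$ in Hilbert spaces [8] and under nonpositive curvature [1, Chapter 4]. Under lower curvature bounds, Savaré [10, Theorem 7] announced $\mathcal E(\tau)\le C\sqrt\tau$. Muratori and Savaré [6, Corollary 5.6] proved this whenever a flow satisfying (1) exists. The closest improvement we know is due to Laschos [5, Theorem 5.1], who obtains order $1$ on two-dimensional cones over finite graphs of girth greater than $\pi$. This covers the cones over circles of length in $(\pi,2\pi)$. We show that multiplying such a cone by a line destroys first-order convergence, and we compute the order that remains.

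**Definition 2 (Polyhedral PC spaces)** *Let $C_\alpha$ be the flat two-dimensional cone of total angle $\alpha$, with apex $o$. The* model spaces *are $M^n_\alpha=\mathbb R^{n-2}\times C_\alpha$, $0<\alpha<2\pi$. A* closed polyhedral PC space *is a finite $n$-dimensional Euclidean simplicial complex, PC in its length metric, in which each $(n-1)$-face belongs to two $n$-simplices.*

*Near an interior point of an $(n-2)$-face, such a space is isometric to a piece of $\mathbb R^{n-2}\times C_\alpha$ with $\alpha\le2\pi$. We write $\alpha_*$ for the largest of these angles that is smaller than $2\pi$, and put $\alpha_*=0$ if there is none. For $M^n_\alpha$ we put $\alpha_*=\alpha$.*

## Main results

**Theorem 3 (Exact order)** *Let $n\ge2$ and $T>0$. Suppose that $X$ is an $n$-dimensional closed polyhedral PC space and $\lambda<0$, or that $X=M^n_\alpha$ and $\lambda\le0$. There are $c,C,\tau_0>0$, depending only on $X,\lambda,T$, such that*

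$$c\,\tau^\omega\le\mathcal E(\tau)\le C\,\tau^\omega\qquad\text{for }0<\tau\le\tau_0,$$

*where $\omega$ is given by the following table.*

| | $\alpha_*\le\pi$ | $\pi<\alpha_*\le4\pi/3$ | $4\pi/3<\alpha_*<2\pi$ |
|---|:-:|:-:|:-:|
| $n=2$ | $1$ | $1$ | $1$ |
| $n=3$ | $1$ | $2/3$ | $1/2$ |
| $n\ge4$ | $1$ | $1/2$ | $1/2$ |

*The lower bounds are realized by Lipschitz functionals, for every choice of minimizers in (2).*

**Examples**

- PLATONIC SOLIDS: glue two copies of the solid along their boundaries. The order is $1$ for the tetrahedron and the cube, $2/3$ for the octahedron and the dodecahedron, and $1/2$ for the icosahedron.
- CONVEX HYPERSURFACES: the order is $2/3$ on the boundary of the regular $4$-simplex, where $\alpha_*=3\arccos\frac13$. It is $1/2$ on the boundary of the $4$-cube, where $\alpha_*=3\pi/2$.

**Theorem 4 (A smooth example)** *There is a smooth complete metric on $\mathbb R^3$, with bounded nonnegative sectional curvature, such that for $\lambda=0$ and each $T>0$ one has $\mathcal E(\tau)\ge c\sqrt\tau$ for some $c>0$ and all small $\tau$.*

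**Remark 5** The lower bounds apply a fortiori to the lower semicontinuous functionals of [10]. Our upper bounds are proved only for continuous real-valued ones. In Theorem 4 the initial slopes tend to infinity as $\tau\downarrow0$. In Theorem 3 they can be kept bounded.

**Notation.** We use polar coordinates $(r,\theta)$ on both $C_\alpha$ and $\mathbb R^2$. We put $\mathbf e_\theta=(\cos\theta,\sin\theta)$, $\mathbf e=\mathbf e_0$ and $\mathbf n=\mathbf e_{\pi/2}$. Choosing a real representative of its angle *develops* a point of $C_\alpha$ into the plane. If two representatives differ by at most $\max(\alpha,\pi)$, the planar distance is at least the distance in $C_\alpha$. The two distances agree if the representatives differ by at most $\alpha/2$.

## Lower bounds

We first take $\tau=1$ and prove the following statement on the model spaces with $\omega<1$.

**(L)** *For every large $N$ there are a convex $\ell$-Lipschitz $\phi$ with $\ell\ge1$, a point $U_0$ in a fixed bounded set, and $N'\le N$, such that $U_1,\dots,U_{N'}$ are uniquely determined and*
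$$d(S_{N'}U_0,U_{N'})\ge c\,\ell\,N^{1-\omega}.$$

Flat factors can be added without affecting (L). The discrete solution will move periodically in the cone, using a step that passes behind the apex, while the flow drifts away from it.

**A step behind the apex.** Let $\pi<\alpha<2\pi$. Choose $0<\beta<\min(\alpha-\pi,\pi/2)$ and $\beta<\beta'<\alpha-\pi$. Identify $C_\alpha$ with the planar sector $\Gamma=\{|\theta-\beta/2|\le\alpha/2\}$ with its edges glued. The convex sector $\Sigma=\{|\theta-\beta/2|\le\beta'/2\}$ contains $\mathbf e$ and $B:=\mathbf e_\beta$ in its interior.

Let $b_\eta=r\cos\big(\operatorname{dist}(\theta,\eta+\alpha\mathbb Z)\big)$. This is the Busemann function $\lim_{\rho\to\infty}(\rho-d(\cdot,\rho\mathbf e_\eta))$, so it is convex and $1$-Lipschitz.

**Lemma 6 (Extension)** *For each convex Lipschitz $\psi:\mathbb R^2\to\mathbb R$ there is a convex Lipschitz $\tilde\psi$ on $C_\alpha$ with $\tilde\psi\ge\psi$ on $\Gamma$ and $\tilde\psi=\psi$ on $\Sigma$.*

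*Proof.* The function $b=b_{(\alpha+\beta)/2}$ satisfies $b\le-cr$ on $\Sigma$, and $b\ge r/2$ in a sector around the glued edges. For large $\Lambda$, the function $\tilde\psi=\max\{\psi,\psi(0)+\Lambda b\}$ equals its first entry on $\Sigma$ and its second around the edges. It is therefore well defined, Lipschitz, and locally convex away from $o$. No geodesic has $o$ as an interior point, so $\tilde\psi$ is convex. ∎

**Lemma 7 (Jump)** *Let $A\ne o$ have angle in $(-\pi/2,0)$, and let $A'$ be its planar rotation by $\alpha$. Assume that*

$$(A'-B)\cdot\mathbf e<0,\qquad |A'-B|<(B-A)\cdot\mathbf n.\tag{3}$$

*Then there is a maximum $\psi$ of two affine functions, both vanishing at $B$ and strictly decreasing in the direction $\mathbf e$, with the following property. If $\Psi:C_\alpha\to\mathbb R$ satisfies $\Psi\ge\psi$ on $\Gamma$ and $\Psi(B)=0$, then $B$ is the unique minimizer of $\Psi+\frac12d^2(A,\cdot)$.*

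*Proof.* Choose a unit vector $\nu$ near $\mathbf n$ with $\nu\cdot\mathbf e>0$ and $h:=\nu\cdot(B-A)>|A'-B|$. Put
$$\psi(y)=\max\{(A'-B)\cdot(y-B),\ -h\,\nu\cdot(y-B)\}.$$
Completing squares gives
$$\psi(y)+\tfrac12|y-A'|^2\ge\tfrac12|A'-B|^2+\tfrac12|y-B|^2,\qquad\psi(y)+\tfrac12|y-A|^2\ge\tfrac12h^2.$$
For $y\in\Gamma$, the distance $d(A,y)$ equals $|y-A|$ or $|y-A'|$. Since $d(A,B)\le|A'-B|$, the claim follows. ∎

**Definition 8 (Cycles)** *A* cycle *in a PC space $Y$ consists of convex Lipschitz functions $\Psi_1,\dots,\Psi_m$, an integer $L\ge1$, and points $y_0,\dots,y_{mL}=y_0$, such that $y_k$ is the unique minimizer of $\Psi_j+\frac12d^2(y_{k-1},\cdot)$ for $(j-1)L<k\le jL$. Both sequences are extended periodically.*

**From a cycle to a single functional.** Let $H\ge1$ bound all the numbers $|\Psi_j(y_k)|$. Given $J\in\mathbb N$, set
$$\kappa=2\sqrt{H/J},\qquad P=\kappa J,\qquad p_j=2P-\kappa j\in[P,2P]\quad(1\le j\le J).$$
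Let $x_0=0$ and $x_k=x_{k-1}+p_j$ for $(j-1)L<k\le jL$. Put $\xi_j=(x_{jL}+x_{jL+1})/2$ for $0<j<J$, with $\xi_0=-\infty$ and $\xi_J=+\infty$. Choose affine functions $a_j$ of slope $-p_j$ such that $a_j(\xi_j)=a_{j+1}(\xi_j)$. For $x\in[\xi_{j-1},\xi_j]$ and $i\ne j$,

$$a_j(x)-a_i(x)\ge\kappa\min(x-\xi_{j-1},\xi_j-x).\tag{4}$$

On $\mathbb R\times Y$ define

$$\phi(x,y)=\max_{1\le j\le J}\{a_j(x)+\Psi_j(y)\}.\tag{5}$$

This function is convex and $C\sqrt J$-Lipschitz.

For $(j-1)L<k\le jL$, the right side of (4) at $x_k$ is at least $\kappa P/2=2H$. Hence $\phi$ equals its $j$-th entry at $U_k:=(x_k,y_k)$. For that entry alone, $U_k$ is the unique minimizer in (2). Since $\phi$ dominates the entry, $U_0,\dots,U_{JL}$ is the unique discrete solution for $\phi$.

**Lemma 9 (Trapping)** *Suppose that $Y$ has a cycle and a unit speed ray $\gamma$ such that $\Psi_j(\gamma_\rho)\le C-c\rho$ for all $j$ and $\rho$, where $c>0$. Then (L) holds on $\mathbb R\times Y$ with $\omega=1/2$.*

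*Proof.* Use (5) with $J=\lfloor N/L\rfloor$ and $N'=JL$. Integrate (1) over $[0,N']$ with $q=(0,\gamma_\rho)$, divide by $\rho$, and let $\rho\to\infty$. The Busemann function $b$ of this ray then satisfies $b(u_{N'})-b(u_0)\ge cN'$. It is $1$-Lipschitz and depends only on the $Y$-coordinate, so $b(U_k)$ stays bounded. Thus $d(u_{N'},U_{N'})\ge cN'-C$, whereas $\ell\le C\sqrt N$. ∎

**The case $n\ge3$, $\alpha>4\pi/3$.** Here we can choose $\beta>\alpha/4$. Take $A=\mathbf e_{-\beta}$. The conditions (3) become
$$\cos(\alpha-\beta)<\cos\beta,\qquad\sin(\alpha/2-\beta)<\sin\beta,$$
and both hold. Lemmas 6 and 7 give a function $\tilde\psi$ that sends $A$ to $B$. Its reflection under $\theta\mapsto-\theta$ sends $B$ to $A$. This is a cycle with $L=1$, and both functions decrease linearly along $\rho\mathbf e$. Lemma 9 applies.

**A cycle for every $\alpha\in(\pi,2\pi)$.** Choose $\beta>(\alpha-\pi)/2$ and $A=(\cos\beta+1,-t)$. As $t\to\infty$, we have $A'\cdot\mathbf e=t\sin\alpha+O(1)\to-\infty$ and
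$$|A'-B|=|A-\mathbf e_{\beta-\alpha}|=t+\sin(\alpha-\pi-\beta)+O(1/t)<t+\sin\beta.$$
Fix $t$ so that (3) holds, and take $\psi$ from Lemma 7. Fix a point $Q$ of the ray $A+(0,\infty)\mathbf e$ in the interior of $\Sigma$. Put
$$w_1=0,\qquad w_2=Q-B,\qquad w_3=A-Q,\qquad\text{so that}\quad(w_1+w_2+w_3)\cdot\mathbf e=1.$$
With $\chi(y)=-w_2\cdot y$, define
$$\Psi_1=\max(\tilde\psi,0),\qquad\Psi_2=\tilde\chi/L,\qquad\Psi_3=|w_3|\,b_0/L.$$

The function $\Psi_1$ sends $A$ to $B$ in one step and then leaves $B$ fixed. Steps for $\Psi_2$ and $\Psi_3$ have length $O(1/L)$. These two functions equal $-w_j\cdot y/L$ near the segments $[B,Q]$ and $[Q,A]$ respectively. So for all large $L$, the scheme traverses each segment in $L$ equal steps. We have a cycle with $y_0=A$, and $H$ can be chosen independently of $L$.

Moreover, there is $\eta>0$ such that, for all large $\rho$,

$$\Psi_j(y)=-w_j\cdot y/L\qquad\text{on the flat disc }|y-\rho\mathbf e|<\eta\rho,\quad j=1,2,3.\tag{6}$$

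**The case $n\ge4$, $\alpha>\pi$.** Fix one large $L$. On $Y=\mathbb R\times C_\alpha$ use the functions
$$(\zeta,y)\mapsto\Psi_j(y)+\big(w_j\cdot\mathbf e-\tfrac13\big)\zeta/L.$$
The three coefficients of $\zeta$ sum to zero, so these functions again form a cycle. By (6), each equals $-\rho/(3L)$ at $(\rho,\rho\mathbf e)$ for large $\rho$. Lemma 9 applies.

**The case $n=3$, $\alpha>\pi$.** We prove (L) with $\omega=2/3$. Fix a small $\varepsilon>0$, let $L\to\infty$, and use (5) with
$$M=\lfloor\varepsilon L^2\rfloor,\qquad J=3M,\qquad N'=3ML.$$
Constants in this paragraph do not depend on $\varepsilon$ or $L$.

Consider the auxiliary flow $q_t=(x(t),z(t))$ starting at $(0,\rho\mathbf e)$, where $\rho=C_1M$. While $z(t)$ lies in the disc (6), the velocity $\dot q_t$ is a convex combination of the vectors $(p_j,w_j/L)$ of the entries active in (5). Thus $P\le\dot x\le2P$ and $|\dot z|\le C/L$. For a sufficiently large $C_1$, it follows that $z(t)$ stays in the disc until time $2N'$.

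In the disc, $|\Psi_j|\le CM/L$. By (4), at a point $x\in[\xi_{j-1},\xi_j]$ only the $j$-th entry is active, unless $x$ is within $CM/(\kappa L)$ of an endpoint. Since $\kappa P=4H$, each exceptional zone is crossed in time at most $CM/L\le C\varepsilon L$. Consequently $x(t)$ crosses $[x_{(j-1)L},x_{jL}]$ in time $L(1+O(\varepsilon))$, and meanwhile $z$ changes by $w_j+O(\varepsilon)$.

All $J$ intervals have been crossed at a time $N'(1+O(\varepsilon))$. Between that time and $N'$, the point $z$ moves by $O(\varepsilon M)$. Therefore, for small $\varepsilon$,
$$z(N')\cdot\mathbf e=\rho+M(1+O(\varepsilon))\ge\rho+M/2.$$
Hence $d(q_{N'},U_{N'})\ge\rho+M/2-|A|$. Contraction of the flow gives $d(q_{N'},u_{N'})\le\rho+|A|$. Subtracting,
$$d(u_{N'},U_{N'})\ge M/2-2|A|,\qquad\text{while}\quad\ell\le C\sqrt M.$$
Take the largest $L$ with $N'\le N$. Then $\sqrt M$ is comparable to $N^{1/3}$, which proves (L).

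**Proof of the lower bounds in Theorem 3.** On a model space with $\omega<1$, apply (L) with $N=\lfloor T/\tau\rfloor$ and replace $\phi$ by $\phi/\tau$. This gives $\mathcal E(\tau)\ge c\tau N^{1-\omega}\ge c'\tau^\omega$.

The substitution $\phi\mapsto\delta^2\phi(\cdot/\delta)$ dilates both trajectories by $\delta$ and multiplies the Lipschitz constant by $\delta$. We may therefore prescribe that constant, still denoted by $\ell$. For small $\tau$, the initial point is then within $\ell T$ of the origin $O$. Normalize $\phi(O)=0$.

If $X$ is closed, identify a ball $B(O,3r_0)$ of $M^n_{\alpha_*}$ with a ball of $X$. Define
$$\phi_X=\max\Big\{\phi-\frac{4\ell}{r_0}\big(d(O,\cdot)-r_0\big)_+^2,\ -2\ell r_0\Big\}.$$
This equals $\phi$ on $B(O,r_0)$ and is constant outside $B(O,2r_0)$, so it extends to $X$. It is $9\ell$-Lipschitz and, by the PC inequality, $(-8\ell/r_0)$-convex.

For a small fixed $\ell$, the function $\phi_X$ is $\lambda$-convex, and the flows and discrete solutions of both $\phi$ and $\phi_X$ stay in $B(O,r_0/2)$ until time $T$. The discrete solutions therefore coincide for the first $N'$ steps. The flows coincide as well, because they are characterized as curves of maximal slope [6, Section 4].

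When $\omega=1$, take a functional that is affine and nonconstant near $u_0$, and let $t\downarrow0$ in Definition 1. On a model space $b_0$ will do. On a closed space, cut off a linear function in a flat ball as above. ∎

**Proof of Theorem 4.** Take the two-step cycle for some $\alpha>4\pi/3$. Replace $\{r<\varepsilon\}$ by a rescaled copy of a fixed smooth, rotationally symmetric cap of nonnegative curvature, and call the resulting surface $Y_\varepsilon$. Distances change by $O(\varepsilon)$. So the convex Busemann function $b^\varepsilon$ of the glued ray differs by $O(\varepsilon)$ from the function $b$ of Lemma 6, and is $O(\varepsilon)$ on the cap.

Use $\max\{\psi,\psi(0)+1+\Lambda b^\varepsilon\}$ in place of $\tilde\psi$, keeping only the second entry on the cap. Choose $\Lambda$ large and then $\varepsilon$ small. The second entry dominates near the cap and the glued ray, so the function is convex. The first entry dominates near $B$ and far along $\rho\mathbf e$.

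By Lemma 7 and coercivity, the minimizers for the step from $A$ converge to $B$ as $\varepsilon\downarrow0$. Near $B$, the function being minimized does not depend on small $\varepsilon$, since the shortest paths from $A$ avoid the cap. Thus $B$ is still the unique minimizer. Fix such an $\varepsilon$, reflect to complete the cycle, and apply Lemma 9 on $\mathbb R\times Y_\varepsilon$. Replacing $\phi$ by $\phi/\tau$ finishes the proof. ∎

## Upper bounds

The case $\omega=1/2$ is [6, Corollary 5.6]. For the other cases, replace $\phi$ by $\tau\phi$. The step is then $1$ and $\phi$ is $(-\mu)$-convex, with $\mu=|\lambda|\tau$. Put
$$\phi_k=\phi(U_k),\qquad\delta_k=\phi_{k-1}-\phi_k,\qquad s_k=d(U_{k-1},U_k),$$
and let $s_0$ be any upper bound for $|\partial\phi|(U_0)$.

We have $|\partial\phi|(U_k)\le s_k$ [1, Lemma 3.1.3]. Together with convexity and the minimality of $U_k$, this gives

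$$(1-\tfrac\mu2)s_k^2\le\delta_k\le s_{k-1}s_k+\tfrac\mu2s_k^2,\qquad\text{hence}\quad(1-\mu)s_k\le s_{k-1}.\tag{7}$$

By [6, Theorem 3.5], $S_t$ is $e^{\mu t}$-Lipschitz, $e^{-\mu t}|\partial\phi|(u_t)$ is nonincreasing, and $-\frac d{dt}\phi(u_t)=|\dot u_t|^2=|\partial\phi|^2(u_t)$ almost everywhere. So $\operatorname{err}(j,k):=d(S_{k-j}U_j,U_k)$ satisfies

$$\operatorname{err}(i,k)\le e^{\mu(k-j)}\operatorname{err}(i,j)+\operatorname{err}(j,k),\qquad\operatorname{err}(j,k)\le C(k-j)s_j.\tag{8}$$

**Reduction to comparable speeds.** Fix a small $\mu_0\le1/2$, to be chosen in terms of $X$. Call $U_0,\dots,U_N$ a *chain of speed* $\sigma>0$ if $\mu N\le\mu_0$ and $\sigma/4\le s_k\le\sigma$ for $0\le k\le N$. It suffices to prove that every chain satisfies

$$\operatorname{err}(0,N)\le C\sigma N^{1-\omega}.\tag{9}$$

Indeed, for small $\tau$ the time interval splits into boundedly many pieces with $\mu N\le\mu_0$. On each piece $(1-\mu)^ks_k$ is nonincreasing. The indices for which it lies in $(2^{-i-1}s_0,2^{-i}s_0]$ form a chain of speed $2^{1-i}s_0$. By (8), the errors of these chains and of the steps joining them sum geometrically. Once $s_k=0$, no further error arises. Times between grid points add at most $Cs_0$, and we may take $s_0=\tau|\partial\phi|(u_0)$ in the original units.

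Below, $\lesssim$ hides constants depending only on $X$. For a chain, set $D_k=|s_{k-1}^2-s_k^2|+\mu\sigma^2$. By (7),

$$|\delta_k-s_k^2|\le D_k,\qquad\sum_kD_k\lesssim\sigma^2.\tag{10}$$

Also, $(k-j)\sigma^2/32\le\phi_j-\phi_k\le2\sigma\,d(U_j,U_k)$ for $j<k$, so

$$d(U_j,U_k)\ge(k-j)\sigma/64.\tag{11}$$

The defect in the discrete form of (1) is
$$E_k(q)=\tfrac12d^2(U_k,q)-\tfrac12d^2(U_{k-1},q)+\tfrac12s_k^2+\phi_k-\phi(q).$$
The next lemma adapts the comparison method of [8, 1] to blocks of steps.

**Lemma 10 (Comparison)** *Divide a chain into blocks $I=(i,i+L]$ and a remainder of fewer than $L$ steps. Put $R=C_0L\sigma$. Suppose there are numbers $\varepsilon_I\ge0$ with $\sum_I\varepsilon_I\le C'RL\sigma$ such that*
$$\sum_{k\in I}E_k(q)\le\varepsilon_I+C'\mu LR^2$$
*whenever $q$ is within $R$ of each of $U_i,\dots,U_{i+L}$. If $C_0$ is large and $\mu_0$ is small in terms of $C'$, then $\operatorname{err}(0,N)\le R$.*

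*Proof.* We show inductively that $d(u_i,U_i)\le R/2$ at the ends of the blocks. Speeds are at most $2\sigma$ for $u$ and $\sigma$ for $U$. If $C_0\ge6$, the inductive hypothesis puts all points of both trajectories in the next block within $R$ of each other.

Let $m=i+L$. Add the assumed inequality for $q=u_i$ and $q=u_m$ to the integrals of (1) over $[i,m]$ for $q=U_i$ and $q=U_m$. The mixed distances cancel, leaving

$$\begin{aligned}d^2(u_m,U_m)-d^2(u_i,U_i)\le{}&2\varepsilon_I+(2C'+1)\mu LR^2\\&+\Big[L\big(\phi(u_i)+\phi(u_m)\big)-2\int_i^m\phi(u_t)\,dt\Big]\\&+\Big[L(\phi_i+\phi_m)-\sum_{k\in I}(2\phi_k+s_k^2)\Big].\end{aligned}$$

The first bracket is twice the error of the trapezoidal rule for $\phi(u_t)$. Up to $\sum_ID_k$, the second is the same quantity for the piecewise affine interpolant of $\phi_k$. Each is bounded by $L^2$ times the variation of the corresponding derivative on the block. Both derivatives have total variation $\lesssim\sigma^2$, by the monotonicity of $e^{-\mu t}|\partial\phi|(u_t)$ and by (10).

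Summing over the blocks up to $m$ gives
$$d^2(u_m,U_m)\le2C'RL\sigma+(2C'+1)\mu_0R^2+CL^2\sigma^2\le R^2/4.$$
The remainder adds at most $3L\sigma\le R/2$. ∎

**Angles at most $\pi$.** The following argument is a version of the convexity of Dirichlet domains, familiar for three-dimensional cone manifolds [2, 4].

**Lemma 11** *If $\alpha_*\le\pi$, then $E_k(q)\le\frac\mu2d^2(U_k,q)$ for every $q$.*

*Proof.* Let $Z$ be the set of points with no Euclidean neighbourhood. It is a union of faces of codimension at least two, and shortest paths between points outside $Z$ avoid $Z$ [9, Section 2]. Fix $U\notin Z$. The exponential map of the flat manifold $X\setminus Z$ at $U$ is a local isometry on an open star-shaped set $\Omega\subset\mathbb R^n$.

Unfold all finite sequences of adjacent simplices starting at $U$. The unfolded faces of $Z$ span countably many affine subspaces $F$. Let $\pi_F$ be the linear orthogonal projection along $F$. Almost every pair $v_0,v_1$ has the following properties for every $F$ not containing $0$:

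- if $F$ has codimension at least three, it misses $\operatorname{span}(v_0,v_1)$;
- if $F$ has codimension two, $\pi_F$ is injective on that span, and $\pi_F(v_1-v_0)$ is not orthogonal to the vector $\pi_F(F)$.

Take such a pair for which both segments $\exp([0,v_i])$ are shortest paths in $X\setminus Z$. Their endpoints $q_0,q_1$ range over a dense set of pairs. Put $\Delta_t=\operatorname{conv}(0,tv_0,tv_1)$. We claim that $\Delta_1\subset\Omega$.

Otherwise there is a first $t_0\le1$ for which $\Delta_{t_0}$ contains a point $m\notin\Omega$. This point is interior to the side opposite $0$. For $t<t_0$, the nonnegative function $|v|^2-d^2(U,\exp v)$ is convex on $\Delta_t$ by the PC inequality, and it vanishes at the vertices. So it vanishes identically, and all radial segments in $\Delta_t$ are shortest paths.

The radial segment to $m$ ends in the relative interior of a face of $Z$. The corresponding $F$ does not contain $0$, since otherwise the segment would have entered $Z$ earlier. Hence $F$ has codimension two, and its angle $\alpha$ is at most $\pi$.

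For one of the vectors $w=\pm(v_1-v_0)$, the angle between $\pi_Fw$ and $-\pi_Fm$ lies in $(\pi/2,\pi)$. For small $\varepsilon>0$, the point $(1-\varepsilon^2)(m+\varepsilon w)$ lies in some $\Delta_t$ with $t<t_0$. The last portion of its radial segment lies in a product neighbourhood of the face, and turns around the face by more than $\pi/2\ge\alpha/2$. It is therefore not a shortest path. This contradiction proves the claim.

Let $\Phi=\phi+\frac12d^2(U,\cdot)$. The function $\phi(\exp v)+\frac12|v|^2$ is $(1-\mu)$-convex on $[v_0,v_1]$ and dominates $\Phi\circ\exp$. Since $|v_0-v_1|\ge d(q_0,q_1)$,
$$\min\Phi\le(1-t)\Phi(q_0)+t\Phi(q_1)-\tfrac{1-\mu}2t(1-t)d^2(q_0,q_1).$$
By continuity and local compactness this holds for all $U,q_0,q_1$. Take $U=U_{k-1}$, $q_0=U_k$, $q_1=q$, divide by $t$, and let $t\downarrow0$. ∎

Lemma 10 with $L=1$ now gives (9) for $\alpha_*\le\pi$.

**Removing the vertices.** It remains to treat $n=2$, and $n=3$ with $\pi<\alpha_*\le4\pi/3$. We will use Lemma 10 with $L=\lceil N^{1-\omega}\rceil$ and a constant $C'$ independent of $C_0$.

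If $X$ is closed, (11) gives $N\sigma\le64\operatorname{diam}X$. After a bounded number of subdivisions, we may assume that $C_0N\sigma$ is below any prescribed constant. Everything used below then lies in a small ball, isometric to a ball in one of finitely many polyhedral cones $K$.

When $n=3$, each singular ray of $K$ has a convex neighbourhood $V$ isometric to a set $\{(x,y):r(y)<\eta x\}\subset M^3_\alpha$. The link of $K$ is compact. So there is $C_2$ such that a ball of radius $2R$, centred at distance at least $C_2R$ from the vertex, is Euclidean or lies in one of the sets $V$. When $n=2$, such a ball is always Euclidean. For $X=M^3_\alpha$ we take $V=X$, and there is no vertex.

By (11), the indices for which $U_k$ is within $C_2R$ of the vertex lie in an interval of length $O(C_0L)$. By (8), that interval contributes $O(C_0L\sigma)$ to the error. We may therefore restrict attention to the at most two remaining chains, keeping the same $L$.

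In a Euclidean ball, $(1-\mu)$-convexity gives $E_k(q)\le\frac\mu2R^2$. This proves (9) for $n=2$.

**Steps near an edge.** Fix $V\subset M^3_\alpha$ with $\alpha\le4\pi/3$. For points of $V$ write
$$U_k=(x_k,y_k),\qquad q=(a,z),\qquad p_k=x_k-x_{k-1},\qquad\ell_k=d(y_{k-1},y_k).$$
Then $E_k(q)=f_k+g_k$, where
$$f_k=\tfrac12d^2(y_k,z)-\tfrac12d^2(y_{k-1},z)+\tfrac12\ell_k^2,\qquad g_k=\phi_k-\phi(q)+p_k(x_k-a).$$

Develop $y_{k-1},y_k,z$ to planar points $\hat y',\hat y,\hat z$ with angles $\theta',\theta,\vartheta$. Call the development *admissible* if $|\theta-\theta'|\le\alpha/2$ and $|\vartheta-\theta|\le\pi$. The apex may be given any angle, except that we require $\theta=\vartheta$ if $y_k=o$.

The function $\phi$ is $(-\mu)$-convex along the straight segment from $(x_k,\hat y)$ to $(a,\hat z)$, even if that segment is not a shortest path. This follows from local convexity when the segment avoids the axis, and from continuity otherwise. Varying $U_k$ along the segment in (2) gives

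$$g_k\le(\hat y-\hat y')\cdot(\hat z-\hat y)+\tfrac\mu2\big(|a-x_k|^2+|\hat z-\hat y|^2\big).\tag{12}$$

Call step $k$ *wide* if its endpoints lie in $V$, off the axis, at angular distance at least $\pi/3$. For a wide step, $r(y_{k-1})\le2\ell_k$ and $r(y_k)\le2\ell_k$.

**Lemma 12 (Wide steps)** *Let $j<k$ be wide, and put $D=\sum_{j<i\le k}D_i$. Then*

$$\Big|\frac{d^2(U_j,U_k)}{(k-j)^2}-s_j^2\Big|\le6D.\tag{13}$$

*Moreover, $\sum_{k\text{ wide}}\ell_k^2\lesssim\sigma^2$, the sum being taken over the whole chain.*

*Proof.* Apply (12) at step $j$ with $q=U_k$, developing a shortest path. Let $v=(p_j,\hat y-\hat y')$ and $\bar v=(x_k-x_j,\hat z-\hat y)/(k-j)$. By (10), $\delta_i\ge s_j^2-2D$ for $j<i\le k$. Also $\mu(k-j)\sigma^2\le D$. Therefore
$$v\cdot\bar v\ge s_j^2-3D,\qquad|\bar v|^2\le\max_{j<i\le k}s_i^2\le s_j^2+D.$$
Since $|v|=s_j$, these inequalities give (13) and $|v-\bar v|^2\le7D$. In particular,
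$$\ell_j\le\sqrt{7D}+\frac{2(\ell_j+\ell_k)}{k-j}.$$

Now let $k$ be the eighth wide step after $j$, so that $k-j\ge8$. The intervals $(j,k]$ overlap at most eight times. Each of the last eight wide steps has $\ell_j\le\sigma$. Minkowski's inequality and (10) give
$$\Big(\sum_{\rm wide}\ell_j^2\Big)^{1/2}\le C\sigma+\frac12\Big(\sum_{\rm wide}\ell_j^2\Big)^{1/2}.\qquad∎$$

The threshold $4\pi/3$ enters through the next lemma. After passing behind the axis, the scheme cannot do so again until it has moved away from a developed copy of the test point.

**Lemma 13 (Block estimate)** *Let $R\ge L\sigma$. Suppose that $q$ and the points of a block $I$ lie in $V$, and that these points are within $R$ of $q$. Put*
$$h^2=\sum_{k\in I}D_k+\sum_{k\in I\text{ wide}}\ell_k^2.$$
*Then*

$$\sum_{k\in I}E_k(q)\lesssim Rh+Lh^2R/\sigma+\mu LR^2.\tag{14}$$

*Proof. Step 1: good and bad steps.* Call a step *good* if it has an admissible development with $|\vartheta-\theta'|\le\alpha/2$. Then $d(y_{k-1},z)=|\hat y'-\hat z|$, so $f_k\le(\hat y-\hat y')\cdot(\hat y-\hat z)$. By (12), $E_k(q)\lesssim\mu R^2$. A step is good whenever one of $y_{k-1},y_k,z$ is the apex.

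Give $z$ the angle $0$ and let $\rho=r(z)$. For a bad step, choose $|\theta'|\le\alpha/2$ and $|\theta-\theta'|\le\alpha/2$. Then $\pi<|\theta|\le\alpha$, so in particular $\alpha>\pi$. The assumption $\alpha\le4\pi/3$ gives
$$\alpha-\pi\le\pi/3\le\pi-\alpha/2.$$
Thus a bad step is wide, starts outside the sector $W=\{|\theta|\le\pi/3\}\subset C_\alpha$, and ends inside $W$. Applying (12) along a shortest path, we find that it satisfies
$$E_k(q)\lesssim\ell_k(\rho+\ell_k)+\mu R^2.$$

If there is a bad step, then $\rho\le3R$. This proves (14) when there is at most one bad step. In general, the sum of $\ell_k(\rho+\ell_k)$ over the bad steps is at most $\sqrt L\,h\rho+h^2$. This proves (14) when $\rho\le C_*\sqrt L\,hR/\sigma$, where $C_*$ is a large constant to be fixed.

We may therefore assume that the first and last bad steps are $j<k$, and that

$$\sqrt L\,hR/\sigma<\rho/C_*.\tag{15}$$

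In particular, $\sqrt L\,h\le3\sigma/C_*$ and $Lh\le\rho/C_*$.

*Step 2: the motion is almost parallel to the axis.* From now on, sums and indices $i$ range over $(j,k]$. Put $\bar p=(x_k-x_j)/(k-j)$. Since $d(y_j,y_k)\le4h$, (13) and (10) give
$$|s_i^2-\bar p^2|+|\delta_i-\bar p^2|\lesssim h^2.$$
Hence

$$\sum\big(\ell_i^2+(p_i-\bar p)^2\big)=\sum(s_i^2-\bar p^2)\lesssim Lh^2.\tag{16}$$

For large $C_*$ it follows that $|p_i+\bar p|\gtrsim\sigma$. Using $p_i^2=s_i^2-\ell_i^2$, we obtain

$$|p_i-\bar p|\lesssim(\ell_i^2+h^2)/\sigma,\qquad\ell_i\lesssim\sqrt L\,h,\qquad r(y_i)\lesssim Lh.\tag{17}$$

Set $G_i=\phi_i-\phi(q)+\bar p(x_i-a)$. Then

$$|g_i-G_i|\lesssim(\ell_i^2+h^2)R/\sigma,\qquad\sum|G_i-G_{i-1}|=\sum|\bar pp_i-\delta_i|\lesssim Lh^2.\tag{18}$$

*Step 3: leaving $W$.* We have $y_j\in W$ and $y_{k-1}\notin W$. So some step $m\in(j,k)$ goes from $W$ to its complement. After a reflection, develop it so that
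$$-\pi/3\le\theta'\le\pi/3<\theta<\alpha-\pi/3.$$
Both choices $\hat z=\rho\mathbf e_0$ and $\hat z=\rho\mathbf e_\alpha$ are admissible.

The vector $\hat y-\hat y'$ has positive scalar product with $\mathbf e_{5\pi/6}$, so its direction lies in $(\pi/3,4\pi/3)$. Put $c_\alpha=-\cos(\alpha/2)>0$. If the direction is at least $\alpha/2$, the scalar product with $\mathbf e_0$ is at most $-c_\alpha\ell_m$. Otherwise the same bound holds with $\mathbf e_\alpha$. Use the corresponding $\hat z$ in (12), and then apply (18):
$$G_m\le-\ell_m\big(c_\alpha\rho-r(y_m)-C\ell_mR/\sigma\big)+Ch^2R/\sigma+C\mu R^2.$$
By (15) and (17), the expression in parentheses is nonnegative for large $C_*$.

Since $L\le R/\sigma$, the second estimate in (18) now gives $G_i\lesssim h^2R/\sigma+\mu R^2$ for every $i$. By (16) and the first estimate in (18),
$$\sum g_i\lesssim Lh^2R/\sigma+\mu LR^2.$$
Finally,
$$\sum f_i=\tfrac12d^2(y_k,z)-\tfrac12d^2(y_j,z)+\tfrac12\sum\ell_i^2\lesssim Rh+Lh^2.$$
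Step $j$ contributes $\lesssim Rh+\mu R^2$, and all remaining steps of the block are good. This proves (14). ∎

**End of the proof of Theorem 3.** There are finitely many sets $V$. By (10) and Lemma 12, the numbers $h=h_I$ satisfy $\sum_Ih_I^2\lesssim\sigma^2$. Since $L\ge N^{1/3}$,
$$\sum_I\big(Rh_I+Lh_I^2R/\sigma\big)\lesssim R\sigma\big(\sqrt{N/L}+L\big)\lesssim RL\sigma.$$
The constants here and in (14) do not depend on $C_0$. Lemma 10 gives $\operatorname{err}(0,N)\le C_0L\sigma$, which is (9) with $\omega=2/3$. ∎
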